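# LOWER BOUNDS AND OPTIMAL RATES FOR TWO-DIMENSIONAL DISTRIBUTION FUNCTIONS UNDER LINEAR POSITIVE QUADRANT DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For stationary associated sequences, Henriques and Oliveira obtained polynomial rates of uniform strong convergence for estimators of the distribution function $F_k$ of $(X_1,X_{k+1})$ and of the limit covariance $\Gamma$ of the empirical process. We study how far these results extend to linearly positive quadrant dependent sequences. The marginal density $f$ is assumed to have finite variance, with $(1+x^2)f(x)$ of bounded variation. Let $K(y)$ be its logarithmic integral truncated at level $y$. Under any polynomial bound on the covariances, the best rate for $F_k$ over all estimators is $1/K(\log n)$, and the histogram attains it. This rate is $1/\log n$ for uniform, $1/\sqrt{\log n}$ for normal and $1/\log\log n$ for logistic marginals. For $\Gamma$, when the degree of the bound exceeds 3, we place the best rate between two powers of $K(\log n)$. Under a geometric bound we find the optimal exponent of $n$ for both $F_k$ and $\Gamma$. For $f\propto e^{-|x|^\alpha}$ it equals $1/2$ exactly when $\alpha\ge2$.

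**Keywords:** linear positive quadrant dependence, association, histogram estimator, minimax rate, logarithmic integral.

**AMS Subject Classification:** 62G20, 62G05, 62G30.

## 1. Introduction, assumptions and definitions

A pair $(S,S')$ is positive quadrant dependent (PQD) if
$$\mathrm P(S\le s,S'\le t)\ge \mathrm P(S\le s)\mathrm P(S'\le t),\qquad s,t\in\mathbb R$$
(Lehmann [12]). A sequence $X_n$, $n\ge1$, is linearly positive quadrant dependent (LPQD) if $\sum_{i\in A}\lambda_iX_i$ and $\sum_{i\in A'}\lambda_iX_i$ form a PQD pair whenever $A,A'$ are disjoint finite sets and the $\lambda_i$ are nonnegative. Associated sequences are LPQD, and several of their limit theorems need only this weaker property. Examples are the central limit theorem of Newman [15] and the invariance principle of Birkel [2].

Consider a strictly stationary sequence with marginal distribution function $F$. Write $F_k$ for the distribution function of $(X_1,X_{k+1})$, and put $\varphi_k(s,t)=F_k(s,t)-F(s)F(t)$. When the series converges, the covariance of the empirical process tends to
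$$\Gamma(s,t)=\varphi_0(s,t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big).$$
Henriques and Oliveira [9, 10] studied the estimators
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I\{X_i\le s,\ X_{i+k}\le t\},$$
$$\widehat\Gamma_n(s,t)=\widehat\varphi_{0,n}(s,t)+\sum_{k=1}^{a_n}\big(\widehat\varphi_{k,n}(s,t)+\widehat\varphi_{k,n}(t,s)\big).$$
Here $\widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-\widehat F_n(s)\widehat F_n(t)$, and $\widehat F_n$ is the empirical distribution function.

For associated variables with a bounded density and geometrically decreasing covariances, they proved in [10] that both uniform errors are almost surely $O(n^{-\gamma})$, for every $\gamma<1/2$ and a suitable $a_n$. For covariances of order $n^{-a}$, $a>3$, they obtained smaller positive exponents, which tend to $1/2$ as $a$ grows. Later refinements of the underlying covariance inequality and of the empirical invariance principle (Demichev [4, 5]) also concern associated variables. We know of no convergence rate or lower bound for $F_k$ or $\Gamma$ under LPQD.

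We show that the polynomial case of [10] does not extend to LPQD sequences for any estimator, and that the geometric case extends only for some marginals. Our assumptions are the following.

**(A1)** $X_n$, $n\ge1$, is strictly stationary and LPQD, with marginal density $f$.

**(A2)** $\int x^2f(x)\,dx<\infty$, and $(1+x^2)f(x)$ has bounded variation on $\mathbb R$.

**(A3)** $\mathrm{Cov}(X_1,X_{n+1})\le a_0e^{-\ell(n)}$ for $n\ge1$. Here $\ell$ is concave on $[0,\infty)$, $\ell(0)=0$, and $\ell(x)\ge c\log(1+x)$ for some $c>0$.

Every bounded unimodal density with finite variance satisfies (A2). The two main cases of (A3) are:

**(G)** $\ell(x)=x\log a$, with $a>1$.

**(P)** $\ell(x)=a\log(1+x)$, with $a>0$.

The corresponding conditions in [10] are written as equalities, but only the upper bounds enter the proofs there. For fixed $f,\ell,a_0$, we denote by $\mathcal C$ the class of sequences satisfying (A1) and (A3).

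Let $\omega(dx)=dx/(\pi(1+x^2))$ and define
$$K(y)=\int\min\Big\{y,\ \log^+\frac1{f(x)}\Big\}\,\omega(dx),\qquad \kappa(x)=K(\ell(x)),\qquad \beta=\liminf_{n\to\infty}\frac{\log\kappa(n)}{\log n}.$$
The functions $K$ and $\kappa$ are concave and nondecreasing and vanish at $0$. For $y>0$ and $\lambda\ge1$,
$$0<K(y)\le y,\qquad K(\lambda y)\le\lambda K(y),\qquad \kappa(\lambda y)\le\lambda\kappa(y).\tag{1}$$
In particular, $0\le\beta\le1$.

We prove that, under (A2) and for $a_0$ large enough, no estimator of $F_k$ converges faster than $1/\kappa(n)$ throughout $\mathcal C$. This remains true if $f$ is known and the sequence is ergodic. The histogram attains this rate whenever $\kappa(n^2)=O(\kappa(n))$, which is always the case under (P). In general the optimal exponent is $\min\{\beta,1/2\}$. The same exponent is optimal for $\Gamma$, provided $\sum e^{-\ell(n)/3}<\infty$.

Two classical ideas lie behind the proofs. The first is that a signed measure whose Fourier transform vanishes on a cone has zero projections in the directions of that cone, and that such measures cannot have very light tails. See Bélisle, Massé and Ransford [1], Boman and Lindskog [3] and, for the related instability of limited angle tomography, Natterer [14]. The second is the Szegő–Krein theorem [11], by which the functions $e^{i\xi x}$, $\xi\ge0$, span $L^2(f)$ if and only if $K$ is unbounded. We need quantitative forms of both that agree up to constants. We also need to insert a perturbation whose projections are small, but not zero, into a sequence that is exactly LPQD.

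Dependence enters the upper bounds through two known consequences of Hoeffding's covariance formula. For a square integrable PQD pair (Newman [15]),
$$\big|\mathrm Ee^{i(S+S')}-\mathrm Ee^{iS}\,\mathrm Ee^{iS'}\big|\le\mathrm{Cov}(S,S').\tag{2}$$
Also, if (A1) and (A2) hold and $f\le B_0$, then
$$0\le\varphi_k(s,t)\le2\big(B_0^2\,\mathrm{Cov}(X_1,X_{k+1})\big)^{1/3}.\tag{3}$$
Indeed, $\varphi_k$ is nonnegative and integrates to the covariance. Being $B_0$-Lipschitz in each variable, it is at least $\varphi_k(s,t)/2$ on a square of side $\varphi_k(s,t)/(2B_0)$.

Section 2 contains the analytic lemmas and the construction. Section 3 treats $F_k$, and Section 4 treats $\Gamma$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R^2$. The positive constants $c,C$ may change from line to line. They depend only on $f,\ell,a_0$ and on parameters fixed in the statement concerned.

## 2. Auxiliary results

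The map $\zeta(x)=(x-i)/(x+i)$ identifies $\mathbb R$ with the unit circle minus the point $1$, and $\omega$ with normalized arc length. The variables $Y_j=\zeta(X_j)$ have density $\tilde f=\pi(1+x^2)f$ with respect to $\omega$. Under (A2), $\tilde f$ has bounded variation on the circle, and $B=\sup\tilde f\in[1,\infty)$.

Let $\sigma_d$ denote the Fejér mean of degree $d$. For a function $\psi$ on the circle with total variation $V$, the usual bound on the first absolute moment of the Fejér kernel gives
$$\int|\sigma_d\psi-\psi|\,d\omega\le CV\,\frac{\log(d+1)}d.\tag{4}$$

Inequality (2) applies to linear combinations with nonnegative coefficients. The first lemma measures the cost of removing negative frequencies.

**Lemma 2.1.** *Suppose (A2) holds and fix an integer $p\ge1$. Let $y>0$, and let $P$ be a trigonometric polynomial of degree $N\le K(y)/(12p)$ with $|P|\le1$. There is a polynomial $A(z)=\sum_{j\ge0}A_jz^j$ such that*
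$$\sum_j(1+j)^2|A_j|\le Ce^{7y},\qquad \|P(Y_1)-A(Y_1)\|_{2p}\le Ce^{-K(y)/(12p)}.$$

**Proof:** Put $\tau=\min\{e^y,B/\tilde f\}$ and $d=\lceil e^{2y}\rceil$. The trigonometric polynomial $\sigma_d(\tau^{1/p})$ takes values in $[1,e^y]$. By the Fejér–Riesz theorem it equals $|Q|^2$, where $Q$ is a polynomial of degree at most $d$ without zeros in the closed unit disc. Jensen's inequality and (4) give
$$\mathrm E|Q(Y_1)|^{2p}\le\int(\sigma_d\tau)\tilde f\,d\omega=\int\tau\,\sigma_d\tilde f\,d\omega\le B+e^y\int|\sigma_d\tilde f-\tilde f|\,d\omega\le C.\tag{5}$$
We have $\log\tau\ge\min\{y,\log^+(1/f)\}-\log(\pi(1+x^2))$. Using Jensen's inequality again,
$$\log|Q(0)|=\int\log|Q|\,d\omega\ge\frac1{2p}\int\log\tau\,d\omega\ge\frac{K(y)}{2p}-C.$$
The function $\log|Q|$ is harmonic and nonnegative in the disc, so Harnack's inequality yields $|1/Q|\le Ce^{-K(y)/(6p)}$ on $|z|=1/2$. The Taylor coefficients of $1/Q$ therefore satisfy $|b_l|\le C2^le^{-K(y)/(6p)}$.

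Write $P(z)=\sum_{|j|\le N}P_jz^j$, where $|P_j|\le1$. The principal part of $P/Q$ at the origin is
$$R(z)=\sum_{j=1}^NP_{-j}\sum_{l=0}^{j-1}b_lz^{l-j}.$$
On the unit circle, $|R|\le C2^Ne^{-K(y)/(6p)}\le Ce^{-K(y)/(12p)}$.

Take $A=P-QR$. It has no pole at the origin and $N\le y\le d$, so $A$ is a polynomial of degree at most $d$. It is bounded by $Ce^{y/2}$ on the circle, which gives the bound on its coefficients. The approximation bound follows from (5). ∎

**Lemma 2.2.** *Suppose (A1)–(A3) hold, fix an integer $p\ge1$, and put $c_p=1/(336p^2)$. Let $m>0$ and $1\le r<q\le2p$. Let $P_1,\dots,P_q$ be trigonometric polynomials bounded by $1$, of degree at most $c_p\kappa(m)$. If the indices $i_1,\dots,i_q$, not necessarily distinct, satisfy $i_l-i_j\ge m$ for $j\le r<l$, then*
$$\Big|\mathrm E\prod_{j\le q}P_j(Y_{i_j})-\mathrm E\prod_{j\le r}P_j(Y_{i_j})\ \mathrm E\prod_{j>r}P_j(Y_{i_j})\Big|\le Ce^{-c_p\kappa(m)}.$$

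**Proof:** Take $y=\ell(m)/(28p)$. By (1), $K(y)/(12p)\ge c_p\kappa(m)$, so Lemma 2.1 applies to each $P_j$. By Hölder's inequality, replacing the $P_j$ by their approximations changes each of the three expectations by at most $Ce^{-c_p\kappa(m)}$.

For $l\ge1$, the function $\psi=\zeta^l-1$ belongs to the Hardy space $H^2$ of the upper half-plane, and $\|\psi\|_2+\|\psi''\|_2\le Cl^2$ on $\mathbb R$. The Paley–Wiener and Plancherel theorems, with the Cauchy–Schwarz inequality, give
$$\psi(x)=\int_0^\infty e^{i\xi x}\psi^*(\xi)\,d\xi,\qquad\int_0^\infty(1+\xi)|\psi^*(\xi)|\,d\xi\le Cl^2.$$
Hence the approximation of $P_j$, evaluated at $\zeta(x)$, has the form $\int e^{i\xi x}\alpha_j(d\xi)$. Here $\alpha_j$ is a complex measure on $[0,\infty)$ with $\int(1+\xi)\,d|\alpha_j|\le Ce^{7y}$.

Apply (2) to $\sum_{j\le r}\xi_jX_{i_j}$ and $\sum_{j>r}\xi_jX_{i_j}$, and integrate. For the approximations, the difference in the statement is at most
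$$Ce^{14py-\ell(m)}=Ce^{-\ell(m)/2}\le Ce^{-\kappa(m)/2}.\qquad∎$$

To pass between polynomials and indicators, define for $n\ge1$ and $k\ge0$
$$D_{n,k}=\|\widehat F_{k,n+k}-F_k\|,$$
$$M_{n,k}(P_1,P_2)=\frac1n\sum_{i=1}^n\big(P_1(Y_i)P_2(Y_{i+k})-\mathrm E[P_1(Y_1)P_2(Y_{k+1})]\big).$$

**Lemma 2.3.** *Suppose (A1) and (A2) hold. For each integer $N\ge2$ there is a set $\mathcal P_N$ of at most $2N$ real trigonometric polynomials, bounded by $1$ and of degree at most $N$, such that $M^*_{n,k}=\max_{P_1,P_2\in\mathcal P_N}|M_{n,k}(P_1,P_2)|$ satisfies*
$$D_{n,k}\le\frac CN+CM^*_{n,k},\qquad M^*_{n,k}\le C(\log N)^2D_{n,k}.$$

**Proof:** For every arc $J$, Selberg's polynomials $P^\pm$ have degree at most $N$ and satisfy $P^-\le I_J\le P^+$ and $\int(P^+-P^-)\,d\omega=2/(N+1)$ (see [13, Chapter 1]). Summing Fourier coefficients gives $P^+-P^-\le4$, so $|P^\pm|\le5$.

Take these polynomials for the arcs $J_j=\{e^{i\theta}:0\le\theta\le2\pi j/N\}$, $1\le j<N$. For the full circle $J_N$, take $P_N^\pm=1$. Let $\mathcal P_N$ consist of the $P_j^\pm/5$. We have
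$$0\le P_j^+(z)P_l^+(z')-I_{J_j}(z)I_{J_l}(z')\le5(P_j^+-P_j^-)(z)+(P_l^+-P_l^-)(z').$$
At $(Y_1,Y_{k+1})$ the right-hand side has expectation at most $12B/N$. The empirical error on $J_j\times J_l$ is thus at most $C/N+CM^*_{n,k}$. Monotonicity extends this to all quadrants at a further cost of $2B/N$.

For the second inequality, note that $\sigma_NI_J$ has variation at most $2$. By (4), $\int|P^\pm-\sigma_NI_J|\,d\omega\le C(\log N)/N$. Bernstein's inequality in $L^1$ then shows that $P^\pm$ has variation at most $C\log N$. It remains to insert, in both factors of $M_{n,k}$, the identity
$$P(\zeta(x))=P(1)-\int I\{x\le s\}\,d(P\circ\zeta)(s).\qquad∎$$

We now prepare the lower bounds. An *increasing half-plane* is a set $\{(x,x'):\lambda x+\lambda'x'>t\}$ with $\lambda,\lambda'\ge0$. Give $\{-1,1\}^{\mathbb N}$ the coordinatewise order.

**Lemma 2.4.** *Let $\nu_w$, $w\in\{-1,1\}^{\mathbb N}$, be a measurable family of PQD laws on $\mathbb R^2$, with $\nu_w(H)$ nondecreasing in $w$ for every increasing half-plane $H$. Let $W=(W_i)_{i\in\mathbb Z}$ be a stationary sequence in $\{-1,1\}^{\mathbb N}$ whose coordinates are nondecreasing functions of countably many independent variables. Given $W$, let the pairs $(U_i,V_i)$ be independent with laws $\nu_{W_i}$. Let the $\chi_i$ be independent fair coins, independent of everything else. For fixed $k\ge1$, the sequence*
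$$X_i=\begin{cases}U_i&\text{if }\chi_i=1,\\ V_{i-k}&\text{if }\chi_i=0\end{cases}\tag{6}$$
*is strictly stationary and LPQD.*

**Proof:** Stationarity is clear. Let $S,S'$ be nonnegative linear combinations over disjoint sets $A,A'$. Given $(\chi,W)$, the vector $(S,S')$ is a sum of independent contributions, one from each pair $(U_i,V_i)$. Each $U_i$ and each $V_i$ is used at most once in (6). So each contribution either has a zero coordinate or is, up to order, $(\lambda U_i,\lambda'V_i)$ with $\lambda,\lambda'\ge0$. These vectors are PQD, and sums of independent PQD vectors are PQD [12, Theorem 1]. Therefore
$$\mathrm P(S>s,S'>t\mid\chi,W)\ge\mathrm P(S>s\mid\chi,W)\,\mathrm P(S'>t\mid\chi,W).$$
The two factors involve disjoint sets of coins. Integrating over $\chi$ turns the right-hand side into $\mathrm P(S>s\mid W)\,\mathrm P(S'>t\mid W)$.

Both factors are nondecreasing in $W$, by the assumption on half-planes and because convolution preserves stochastic order. Independent variables are associated, so the expectation of this product is at least $\mathrm P(S>s)\mathrm P(S'>t)$. ∎

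Call a symmetric probability measure $\nu$ on $\mathbb R^2$ *admissible* if its marginal dominates $\frac12f(x)\,dx$ and
$$\nu\big((-\infty,s]\times(t,\infty)\big)\le\tfrac14F(s)(1-F(t)),\qquad s\le t.$$
Mixtures of admissible laws are admissible. An admissible law is PQD: for $s\le t$ the displayed bound does not exceed the product of the two marginal probabilities, and symmetry covers $s>t$.

The next lemma gives a perturbation $h$ of size $1/K(y)$ on a quadrant, whose effect on increasing half-planes is dominated by an exponentially small drift $g$.

**Lemma 2.5.** *Suppose (A2) holds. There is $y_0>0$ such that, for each $y\ge y_0$, there are symmetric finite signed measures $\mu,h,g$ on $\mathbb R^2$ and a point $s$ with the following properties.*

i) *The marginals of $\mu$ have density $f$, those of $h$ vanish, and $\mu+uh\pm g$ is admissible for $|u|\le1$.*

ii) *$|h(H)|\le g(H)$ for every increasing half-plane $H$.*

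iii) *$\big|\int x\,g(dx,dx')\big|\le e^{-y/2}$.*

iv) *$h((-\infty,s]^2)\ge c/K(y)$.*

**Proof:** By (A2), $f$ is bounded away from zero on some interval $J=[x_0-r,x_0+r]$. Shrinking $J$, we may assume that $F(x_0-r)>0$ and $F(x_0+r)<1$. Put
$$\varepsilon=e^{-y},\qquad N=1+K(y),\qquad v=\min\{1,\max\{f,\varepsilon\}\}.$$
Then $N\varepsilon\to0$ as $y\to\infty$, and $\int\log(1/v)\,d\omega=K(y)$.

Let $\Theta$ be the outer function in the complex upper half-plane with boundary modulus $v$, so that $\log|\Theta|$ is the Poisson integral of $\log v$. (See [7, Chapter II] for the facts about Hardy spaces used here.) Define
$$\Phi(z)=\frac{\Theta(z)}{(1-iN(z-x_0))^2}.$$
Then $\Phi\in H^1$ and $\|\Phi\|_1\le\pi/N$. In particular, $\widehat\Phi(\xi)=\int e^{i\xi x}\Phi(x)\,dx$ vanishes for $\xi\ge0$.

Splitting the Poisson integral between $J$ and its complement gives
$$\log\frac1{|\Theta(x_0+i/N)|}=\frac1\pi\int\frac{N^{-1}\log(1/v(x))}{(x-x_0)^2+N^{-2}}\,dx\le C+\frac{CK(y)}N\le C.$$
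Thus $|\Phi(x_0+i/N)|\ge c$. Let $G(s)=\int_{-\infty}^s\Phi$. Cauchy's formula and integration by parts give $\Phi(z)=(2\pi i)^{-1}\int G(x)(x-z)^{-2}dx$. Taking $z=x_0+i/N$, we conclude that
$$|G(s)|\ge c/N\quad\text{for some }s.\tag{7}$$

Next we truncate $\Phi$. Choose $x_\pm$ with $F(x_-)=1-F(x_+)=\varepsilon$. For large $y$ we have $J\subset[x_-,x_+]$. Set
$$\phi_0=\Phi\,I_{\{f\ge\varepsilon\}}I_{[x_-,x_+]},\qquad\phi=\phi_0-\frac{I_J}{2r}\int\phi_0.$$
We have $\|\phi_0-\Phi\|_1\le(\pi+2)\varepsilon$ and $\int\Phi=0$. Hence, for large $y$,
$$\int\phi=0,\qquad\|\phi-\Phi\|_1\le12\varepsilon,\qquad|\phi|\le2f,\qquad N\|\phi\|_1\le4.\tag{8}$$
Outside $J$ we have $N|\phi|\le Nf/(1+N^2r^2)\le f/(2r)$. Using this for $t\ge x_0+r$, and (8) for the remaining $t$, we get
$$N\int_t^\infty|\phi|\le C(1-F(t)),\qquad t\in\mathbb R.\tag{9}$$

Write $\Delta(\psi)$ for the image of $\psi(x)\,dx$ under $x\mapsto(x,x)$. For a small constant $\eta>0$, define
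$$\begin{aligned}
h&=\eta N\,\mathrm{Re}\big(\phi(x)\overline{\phi(x')}\big)\,dx\,dx',\\
\mu&=\eta N|\phi(x)\phi(x')|\,dx\,dx'+\Delta\big(f-\eta N\|\phi\|_1|\phi|\big),\\
g&=100\eta\,\Delta\big(fI_{(x_+,\infty)}-fI_{(-\infty,x_-)}\big).
\end{aligned}$$
The marginals of $\mu$ and $h$ are as stated, and $g$ has total mass zero. The diagonal part of $\mu+uh\pm g$ has density at least $(1-108\eta)f$. The other part has density between $0$ and $2\eta N|\phi(x)\phi(x')|$. By (8) and (9), property i) holds for small $\eta$.

The Cauchy–Schwarz inequality bounds $|\int x\,dg|$ by $100\eta(2\varepsilon\int x^2f)^{1/2}$, which gives iii) for small $\eta$. By (7) and (8), for large $y$,
$$h((-\infty,s]^2)=\eta N\Big|\int_{-\infty}^s\phi\Big|^2\ge\frac cN.$$
This gives iv), since $N\le CK(y)$.

It remains to prove ii). For $\lambda,\lambda'\ge0$, the image of $\Phi(x)\overline{\Phi(x')}\,dx\,dx'$ under $(x,x')\mapsto\lambda x+\lambda'x'$ has Fourier transform
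$$\widehat\Phi(\lambda\xi)\,\overline{\widehat\Phi(-\lambda'\xi)}=0,\qquad\xi\in\mathbb R.$$
Consequently, for every increasing half-plane $H$,
$$|h(H)|\le\eta N\|\phi-\Phi\|_1\big(\|\phi\|_1+\|\Phi\|_1\big)\le96\eta\varepsilon.$$
We always have $g(H)\ge0$. The measure $h$ is carried by $[x_-,x_+]^2$ and has total mass zero, so $h(H)=0$ if $H$ contains this square or misses it. Otherwise $H$ contains $(x_+,x_+)$ but not $(x_-,x_-)$, and then $g(H)=100\eta\varepsilon$. ∎

## 3. Optimal convergence rates for $F_k$

An estimator $T_n$ is any function of $X_1,\dots,X_n$ whose values $T_n(s,t)$ are random variables. It may depend on $f,\ell,a_0$ and $k$. For the lower bounds we assume
$$a_0\ge\max\{1,\ e^{\ell(k)}\mathrm{Var}(X_1)\}.\tag{10}$$
As is customary for lower bounds that hold for an individual law (see [8, Chapter 3]), we draw the law at random.

**Lemma 3.1.** *Fix $k\ge1$ and suppose (A2) and (10) hold. In each part below there is a family of ergodic sequences in $\mathcal C$, indexed by a random parameter $u$, such that the inequality holds for all $n$, all estimators $T_n$ and all $\delta>0$. The probability includes the choice of $u$.*

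a) *Given positive integers $m_1,m_2,\dots$, we have, for every $j$ and with $C$ independent of these integers,*
$$\mathrm P(\|T_n-F_k\|\le\delta)\le\frac{2(n+k)}{m_j}+C2^j\kappa(m_j+k)\,\delta.$$

b) $\mathrm P(\|T_n-F_k\|\le\delta)\le C\sqrt n\,\delta$.

**Proof:** For a), let $\mu_j,h_j,g_j,s_j$ be given by Lemma 2.5 with $y=\max\{y_0,\ell(m_j+k)\}$. For $u=(u_{j,e})_{j\ge1,\,e=\pm1}$ with entries in $[-1,1]$, put
$$\nu_w=\sum_{j\ge1}2^{-j}\big(\mu_j+u_{j,w_j}h_j+w_jg_j\big).$$
These laws are admissible. Raising $w_j$ from $-1$ to $1$ changes the mass of an increasing half-plane $H$ by
$$2^{-j}\big((u_{j,1}-u_{j,-1})h_j(H)+2g_j(H)\big)\ge0.$$

Let the $\xi_{i,j}$ be independent and uniform on $[0,1]$. Set $W_{i,j}=1$ if $\max_{1\le l\le m_j}\xi_{i+l,j}>2^{-1/m_j}$, and $W_{i,j}=-1$ otherwise. Then $\mathrm EW_{i,j}=0$ and
$$\mathrm P(W_{i,j}\ne W_{i+1,j})\le2/m_j.\tag{11}$$
Define $X$ by (6). By Lemma 2.4 it is stationary and LPQD. Its marginal density is $f$, because the $h_j$ have zero marginals and $\mathrm EW_{i,j}=0$. For each fixed $u$ it is a factor of an i.i.d. sequence, hence ergodic.

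To check (A3), put $b_j=\int x\,dg_j$. The marginal of $\nu_w$ has mean $\mathrm EX_1+\sum_j2^{-j}w_jb_j$. For $l>k$, the variables $X_1$ and $X_{l+1}$ come from pairs whose indices differ by at least $l-k$. Hence
$$\mathrm{Cov}(X_1,X_{l+1})\le\sum_j4^{-j}b_j^2\,I\{l<m_j+k\}\le e^{-\ell(l)}.$$
The lags $l\le k$ are covered by (10).

For $l\ge1$, the variables $X_1$ and $X_{l+1}$ come from the same pair only when $l=k$, $\chi_1=1$ and $\chi_{k+1}=0$. In all other cases their joint law involves only the marginals of the $\nu_w$, which do not depend on $u$. Thus $F_l$ does not depend on $u$ for $l\ne k$, while $F_k(s_j,s_j)$ is affine in $u_{j,e}$ with slope
$$\frac{2^{-j}}8\,h_j((-\infty,s_j]^2)\ge\frac{c\,2^{-j}}{\kappa(m_j+k)}.\tag{12}$$

Now take the entries of $u$ independent, uniform on $[-1,1]$, and independent of $W$. By (11), outside an event of probability at most $2(n+k)/m_j$, the variables $W_{i,j}$, $1-k\le i\le n$, have a common value $e$. Condition on such a $W$ and on all entries of $u$ except $u_{j,-e}$. This entry is then still uniform, and it is independent of the sample. By (12), the inequality $|T_n(s_j,s_j)-F_k(s_j,s_j)|\le\delta$ confines it to an interval of length at most $C2^j\kappa(m_j+k)\delta$. This proves a).

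For b), use (6) with the single PQD law $(1-u)\Delta(f)+u\,f(x)f(x')\,dx\,dx'$, where $u$ is uniform on $[0,1]$. The sequence is $k$-dependent and belongs to $\mathcal C$. At a median $s$ of $F$, the value $F_k(s,s)$ is affine in $u$ with slope $-1/16$. The sample is a function of $L=n+k$ Bernoulli$(u)$ variables and of independent noise whose law does not involve $u$. Conditioning on the noise and using Stirling's formula, we bound the probability by
$$32\delta\sum_{l=0}^L\binom Ll\max_{0\le u\le1}u^l(1-u)^{L-l}\le C\sqrt L\,\delta.\qquad∎$$

**Theorem 3.2.** *Fix $k\ge1$, suppose (A2) and (10) hold, and put $v_n=\max\{1/\kappa(n),\,n^{-1/2}\}$.*

a) *For all $n$,*
$$\inf_{T_n}\ \sup_{\mathcal C}\ \mathrm P\big(\|T_n-F_k\|>cv_n\big)\ge\tfrac12.$$

b) *Let $r_n>0$ satisfy $\liminf r_n/v_n=0$. For every sequence of estimators $T_n$ there is an ergodic sequence in $\mathcal C$ such that*
$$\limsup_{n\to\infty}\frac{\|T_n-F_k\|}{r_n}=\infty\qquad a.s.$$

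**Proof:** For a), use Lemma 3.1 a) with $j=1$, $m_1=8(n+k)$ and $\delta=c/\kappa(n)$, together with (1). Use also Lemma 3.1 b) with $\delta=cn^{-1/2}$.

For b), suppose first that $\liminf r_n\kappa(n)=0$. Choose increasing $n_j$ with $r_{n_j}\kappa(n_j)\le16^{-j}$, and put $m_j=2^j(n_j+k)$. By (1), $\kappa(m_j+k)\le C2^j\kappa(n_j)$. Lemma 3.1 a) gives
$$\mathrm P\big(\|T_{n_j}-F_k\|\le2^jr_{n_j}\big)\le C2^{-j}.$$
Otherwise $\liminf r_n\sqrt n=0$. Choosing $r_{n_j}\sqrt{n_j}\le4^{-j}$, we get the same inequality from Lemma 3.1 b). In both cases, the Borel–Cantelli lemma and Fubini's theorem give the conclusion for almost every $u$. ∎

For the upper bounds we first consider the slow regime, defined by
$$\kappa(n^2)=O(\kappa(n)).\tag{13}$$
Under (P) this condition holds for every $f$, by (1).

**Lemma 3.3.** *Suppose (A1)–(A3) and (13) hold, and $\kappa(n)\to\infty$. Then*
$$\max_{0\le k\le\kappa(n)}\|\widehat F_{k,n}-F_k\|=O(1/\kappa(n))\qquad a.s.$$
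*Moreover, $\mathrm ED_{n,k}\le C/\kappa(n)$ for $k\le\sqrt n$.*

**Proof:** Iterating (13) shows that $\kappa(m)\le C(\log m)^C$ for $m\ge2$. Let $m$ be large, let $k\le\sqrt m$, and put $N=\lfloor c_2\kappa(\sqrt m)\rfloor$. By (13), $N$ has the order of $\kappa(m)$.

Lemma 2.2 with $p=2$ applies to any two summands of $M_{m,k}$ whose indices differ by at least $2\sqrt m$. For $P_1,P_2\in\mathcal P_N$ it gives
$$\mathrm EM_{m,k}(P_1,P_2)^2\le C(m^{-1/2}+e^{-N}).$$
Hence $\mathrm P(M^*_{m,k}>1/N)\le CN^4(m^{-1/2}+e^{-N})\le C\kappa(m)^{-3}$. Since $D_{m,k}\le1$, Lemma 2.3 yields, for a suitable $C_1$,
$$\mathrm E\big(D_{m,k}-C_1/\kappa(m)\big)^+\le C\kappa(m)^{-3}.\tag{14}$$
This proves the bound on the mean.

Let $D^{(b)}_{m,k}$ be $D_{m,k}$ computed from the sequence shifted by $bm$. For $n\ge m^2$ and $L=\lfloor n/m\rfloor$,
$$D_{n,k}\le\frac1L\sum_{b=0}^{L-1}D_{m,k}^{(b)}+\frac1m.$$
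For a nonnegative stationary sequence $Z_b$, the maximal ergodic inequality states that $\mathrm P(\sup_LL^{-1}\sum_{b<L}Z_b>t)\le\mathrm EZ_0/t$. Applying it to the positive parts in (14), we get
$$\mathrm P\Big(\sup_{n\ge m^2}D_{n,k}>C_2/\kappa(m)\Big)\le C\kappa(m)^{-2}.\tag{15}$$

Let $m_r$ be the least integer with $\kappa(m_r)\ge2^r$. For large $r$ and $2m_r^2\le n<2m_{r+1}^2$, relations (1) and (13) give $\kappa(n)\le C_32^r\le\sqrt{m_r}$. In particular $n-k\ge m_r^2$ for $k\le\kappa(n)$. With $m=m_r$, the sum of the bounds (15) over $k\le C_32^r$ is $O(2^{-r})$. The Borel–Cantelli lemma finishes the proof. ∎

When $\kappa$ grows polynomially we use both inequalities of Lemma 2.3. A rate known for short blocks then produces a better rate for the whole sample. The moments are handled through covariances of products, as in Doukhan and Louhichi [6].

**Lemma 3.4.** *Suppose (A1)–(A3) hold. Fix $p\ge1$ and $0\le\gamma<\min\{\beta,1/2\}$. Then, for all $n\ge1$ and $k\ge0$,*
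$$\|D_{n,k}\|_p\le C(k+1)n^{-\gamma}.\tag{16}$$

**Proof:** Call $\gamma\in[0,1/2)$ *attainable* if (16) holds for every $p$. Zero is attainable. Suppose that $\gamma$ is attainable, $0<b<\beta$ and $0<\theta<1$. We claim that $\gamma'$ is attainable whenever
$$0\le\gamma'<\min\{\theta b,\ \theta\gamma+(1-\theta)/2\}.\tag{17}$$

It suffices to consider large even $p$ and large $n$. Put $m=\lceil n^\theta\rceil$ and $N=\lceil m^b\rceil$. Since $b<\beta$, we have $N\le c_p\kappa(m/2)$. If $k>m/2$, the desired bound follows from $D_{n,k}\le1$ and $\gamma'<\theta$. Assume therefore that $k\le m/2$.

Fix $P_1,P_2\in\mathcal P_N$. Split the sum $nM_{n,k}(P_1,P_2)$ into consecutive blocks of $m$ terms, the last possibly shorter. Let $Z_1,\dots,Z_L$, with $L\le2n/m$, be the sums over the blocks of one parity. They are centered. By Lemma 2.3 and the attainability of $\gamma$,
$$\|Z_j\|_p\le C(k+1)(\log n)^2m^{1-\gamma}.$$
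The observations entering different $Z_j$ are at distance at least $m/2$.

Expand $\mathrm E(\sum Z_j)^p$. It is a linear combination of expectations of products of at most $2p$ factors $P_1(Y_i)$ or $P_2(Y_i)$. The absolute values of the coefficients sum to at most $(2n)^p$. Each expectation can be factorized over the blocks by at most $p$ applications of Lemma 2.2. Thus, if the $Z_j^*$ are independent and distributed as the $Z_j$,
$$\Big|\mathrm E\Big(\sum Z_j\Big)^p-\mathrm E\Big(\sum Z_j^*\Big)^p\Big|\le Cn^pe^{-N}\le C.$$
The Marcinkiewicz–Zygmund inequality gives $\|\sum Z_j^*\|_p\le C\sqrt L\max_j\|Z_j\|_p$. Adding the two parities, taking the maximum over at most $4N^2$ pairs of polynomials, and using Lemma 2.3, we obtain
$$\|D_{n,k}\|_p\le Cn^{-\theta b}+C(k+1)N^{2/p}(\log n)^2\,n^{-\theta\gamma-(1-\theta)/2}.$$
For large $p$ this proves the claim.

Let $\gamma^*$ be the supremum of the attainable exponents, and suppose that $\gamma^*<\min\{\beta,1/2\}$. Choose $b$ and $\theta$ with $\theta b>\gamma^*$. For an attainable $\gamma$ close enough to $\gamma^*$, the right-hand side of (17) exceeds $\gamma^*$, a contradiction. ∎

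**Theorem 3.5.** *Fix $k\ge1$ and suppose (A1)–(A3) hold.*

a) *If (13) holds, then*
$$\|\widehat F_{k,n}-F_k\|=O(1/\kappa(n))\qquad a.s.$$
*In particular, under (P) the error is almost surely $O(1/K(\log n))$.*

b) *For every $0<\gamma<\min\{\beta,1/2\}$,*
$$\|\widehat F_{k,n}-F_k\|=O(n^{-\gamma})\qquad a.s.$$

*Both bounds also hold in expectation, uniformly over $\mathcal C$.*

**Proof:** Part a) is trivial when $\kappa$ is bounded, and follows from Lemma 3.3 otherwise. Under (P), $\kappa(n)$ has the order of $K(\log n)$, by (1). For b), apply Lemma 3.4 with a slightly larger exponent and a large $p$, followed by Markov's inequality and the Borel–Cantelli lemma. ∎

By Theorem 3.2, when (10) holds, no estimator improves the order in a) or the exponent $\min\{\beta,1/2\}$ in b). The table lists some cases, with (A2) understood. For $f\propto e^{-|x|^\alpha}$, the order of $K(y)$ is found by splitting the integral at $|x|=y^{1/\alpha}$.

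| Marginal density | Order of $K(y)$ | Optimal under (P) | Optimal under (G) |
|---|---|---|---|
| zero on an interval (uniform, exponential, lognormal) | $y$ | $1/\log n$ | exponent $1/2$ |
| $\propto\exp(-\lvert x\rvert^\alpha)$, $\alpha>1$ | $y^{1-1/\alpha}$ | $(\log n)^{-(1-1/\alpha)}$ | exponent $\min\{1-1/\alpha,\,1/2\}$ |
| Laplace, logistic | $\log y$ | $1/\log\log n$ | $1/\log n$ |
| Student; $\propto\exp(-\lvert x\rvert^\alpha)$, $0<\alpha<1$ | $1$ | no rate | no rate |

For associated variables with a bounded density, the passage from $X_i$ to $F(X_i)$ reduces the study of the histogram to uniform marginals. This reduction is unavailable under LPQD, and the table shows that the marginal does change the answer.

## 4. Convergence rates for $\Gamma$

In this section we assume that
$$\sum_{j\ge1}e^{-\ell(j)/3}<\infty.\tag{18}$$
This holds under (G), under (P) with $a>3$, and whenever $\beta>0$. By (3), the series defining $\Gamma$ then converges uniformly.

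**Theorem 4.1.** *Suppose (A2), (18) and (10) with $k=1$ hold. Then both conclusions of Theorem 3.2 hold with $\Gamma$ in place of $F_k$.*

**Proof:** Take $k=1$ in Lemma 3.1. In both families, $F$ and the $F_l$, $l\ge2$, do not depend on $u$. Hence $\Gamma(s,s)-2F_1(s,s)$ does not depend on $u$. The proof of that lemma uses only values on the diagonal, so it applies to $\Gamma$ with the slopes doubled. The proof of Theorem 3.2 is then unchanged. ∎

**Theorem 4.2.** *Suppose (A1)–(A3) hold.*

a) *If $\beta>0$ and $a_n=\lceil(\log n)^{2/\beta}\rceil$, then for every $0<\gamma<\min\{\beta,1/2\}$,*
$$\|\widehat\Gamma_n-\Gamma\|=O(n^{-\gamma})\qquad a.s.$$

b) *Under (P) with $a>3$, if $K$ is unbounded and $a_n=\lfloor\kappa(n)^{3/a}\rfloor$, then*
$$\|\widehat\Gamma_n-\Gamma\|=O\big(K(\log n)^{-(1-3/a)}\big)\qquad a.s.$$

**Proof:** As in [10], we separate the estimated terms from the tail of the series. Since $\widehat F_n(s)=\widehat F_{0,n}(s,s)$, inequality (3) gives
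$$\|\widehat\Gamma_n-\Gamma\|\le C(a_n+1)\max_{0\le k\le a_n}\|\widehat F_{k,n}-F_k\|+C\sum_{j>a_n}e^{-\ell(j)/3}.$$

For a), choose $\gamma<\gamma'<\min\{\beta,1/2\}$. By Lemma 3.4, the first term has $L^p$ norm $O(a_n^3n^{-\gamma'})$ for every $p$, so it is almost surely $O(n^{-\gamma})$. For large $j$ we have $\ell(j)\ge\kappa(j)\ge j^{3\beta/4}$. The second term is therefore $O(\exp(-(\log n)^{3/2}/6))$.

For b), Lemma 3.3 bounds the first term almost surely by $O(a_n/\kappa(n))$. The second is $O(a_n^{1-a/3})$. Both have the stated order. ∎

Under (G) and (A2), the rates $O(n^{-\gamma})$, $\gamma<1/2$, of [10] therefore extend to all stationary LPQD sequences with marginal density $f$ if and only if
$$\liminf_{y\to\infty}\frac{\log K(y)}{\log y}\ge\frac12.$$
This holds for both $F_k$ and $\Gamma$, and the normal density lies exactly on the boundary.

Under (P) with $a>3$, the inequality $K(y)\le y$ shows that no estimator of $\Gamma$ has rate $o(1/\log n)$ for all such sequences, however large $a$ is. The best rate for $\Gamma$ lies between $K(\log n)^{-1}$ and $K(\log n)^{-(1-3/a)}$. We have not determined it exactly.
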